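# Placebo Samples Remove Unmeasured Confounding without Equi-Confounding: Identification and Root-n Inference from a Single Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

A placebo sample is a group on which an exposure is known to have no effect. Using it to remove bias usually requires that it be confounded to the same degree as the primary sample. We show that this requirement can be dropped when one proxy of the unmeasured confounder is recorded, even if the proxy's error mechanism is unknown. The bias in the primary sample equals the mean of any placebo test statistic that solves a linear equation in the observed data. The confounder may be continuous and multivariate, the exposure and outcome may be binary, and the two samples may differ in composition, selection and outcome model. For a confounder with $k\ge3$ classes and a binary outcome, exactly $k$ placebo strata are needed for generic identification. For continuous confounders, we construct root-$n$ consistent and asymptotically normal estimators from penalized linear least squares.

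## 1 Introduction

An observational study can be misled by confounders that were never recorded. One safeguard is to repeat the analysis in a *placebo sample*, whose members cannot respond to the exposure. Studies of the earned income tax credit, for instance, use college graduates, who are rarely eligible for it (Dow et al., 2020).

Ye, Chen and Zhang (2022) turned this check into a correction by subtracting the placebo association from the primary one. Their method rests on *additive equi-confounding*: the bias is the same in both samples. Related methods equate the bias on other scales (Athey and Imbens, 2006; Tchetgen Tchetgen et al., 2024). Yet people who are immune to an exposure usually differ from those who are not. In the application of Ye et al., allowing an odds ratio of 1.01 between the confounder and sample membership makes the effect insignificant. Can the data tell us how the placebo association translates into primary bias?

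Proxies of the confounder are a natural source of such information. Existing proxy methods fall into three groups.

The first uses one proxy. It takes the error mechanism as known (Kuroki and Pearl, 2014; Vollmer et al., 2026), or lets the outcome stand in for the confounder (Park et al., 2024; Xu and Gretton, 2023). The second uses two conditionally independent proxies and solves a linear bridge equation (Miao et al., 2018; Cui et al., 2024).

The third decomposes the law of three conditionally independent measurements (Kruskal, 1977; Hu and Schennach, 2008; Deaner, 2023). With a continuous confounder, two of these measurements must be complete for it, so they cannot be binary. Saha et al. (2026) study estimation with a categorical confounder, and Guo et al. (2025) list a general semiparametric theory as an open direction.

Ye et al. observe that a placebo sample and a negative control outcome can appear in the same study. This article shows what the two achieve together.

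1. They identify the effect through a *linear* equation on exposed–control pairs, whose solvability is a property of the observed law (Theorem 1). No second proxy, complete outcome or eigendecomposition is needed.
2. The equation is solvable exactly when passing placebo tests controls the primary bias, uniformly over linear adjustments for the proxy (Corollary 1).
3. A binary outcome can suffice for a continuous confounder of any dimension (Proposition 1). For a discrete confounder, we find the exact number of placebo strata required (Theorem 2).
4. Under smoothness and mild ill-posedness, two convex problems give root-$n$ estimation and normal confidence intervals (Theorem 3).

To our knowledge, this is the first root-$n$ result for a continuous confounder measured by a single proxy with an unknown nonparametric error mechanism and a possibly binary outcome.

Several ingredients have precedents. Sharing an error mechanism across populations goes back to Hui and Walter (1980). Passing to pairs to linearize rank-one constraints is the device of De Lathauwer (2006) for finite tensors, where it is followed by simultaneous diagonalization. The dimension count in Theorem 2(a) is of the type used by Domanov and De Lathauwer (2016). Our estimators draw on minimax balancing (Hirshberg and Wager, 2021) and on debiasing with non-unique nuisance functions (Bennett et al., 2022). The new step is a centering that removes the counterfactual from the pair equation without losing any information.

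## 2 Methods

### 2.1 Nonparametric identification

We observe independent copies of $O=(S,X,A,Y,W)$. Here $S=1$ marks the primary sample and $S=0$ the placebo sample. The covariates $X$ define strata, $A\in\{0,1\}$ is the exposure, $Y=Y^{(A)}$ is the outcome, and $W$ is a proxy of an unmeasured confounder $U$. Potential outcomes lie in $[0,1]$, and all variables take values in standard Borel spaces. The target is

$$
\theta_0=E\{Y^{(1)}-Y^{(0)}\mid S=1,A=1\}=E\{\theta(X)\mid S=1,A=1\},
\tag{1}
$$

where $\theta(x)$ is the corresponding effect given $X=x$.

**Assumption 1 (Placebo sample).** $Y^{(1)}=Y^{(0)}$ when $S=0$.

**Assumption 2 (Latent ignorability).** $Y^{(0)}\perp A\mid (U,S,X)$.

**Assumption 3 (Proxy).** $W\perp (Y^{(0)},A,S,X)\mid U$.

Only the law of $W$ given $U$ is shared across samples and strata. The distribution of $U$, its effect on exposure and its effect on the outcome may all change with $(S,X)$. Covariates that affect $W$ directly can be held fixed throughout.

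Fix a primary stratum $x$. Fix also a probability measure $\rho$ on the placebo strata, dominated by the law of $X$ given $S=0$. Let $Q$ be the law of $U$ given $(S,X,A)=(1,x,0)$.

**Assumption 4 (Positivity and completeness).**

(a) Both exposure levels occur in every stratum. Given $(S,X,A)=(1,x,1)$ and $(0,z,a)$, the laws of $U$ have densities $q$ and $q_{za}$ with respect to $Q$, and $\iint q_{za}^2\,dQ\,\rho(dz)<\infty$.

(b) If $g\in L^1(Q)$ and $E\{g(U)\mid W,S=1,X=x,A=0\}=0$, then $g=0$.

We compare individuals in pairs. Under $\mathbb E_1$, a control $(Y_c,W_c)$ and an exposed individual $(Y_e,W_e)$ are drawn independently from primary stratum $x$. Under $\mathbb E_0$, a placebo stratum $Z$ is drawn from $\rho$, and such a pair is drawn from that stratum. The crude primary association is $\Delta_1(x)=\mathbb E_1(Y_e-Y_c)$, and its bias is $\mathbb E_1\{Y_e^{(0)}-Y_c\}$.

A *contrast* is a bounded function satisfying $h(z,y,y')=-h(z,y',y)$. Examples are a weighted mean difference $c(z)(y'-y)$ and the Mann–Whitney kernel $\operatorname{sign}(y'-y)$. Without unmeasured confounding, $\mathbb E_0h(Z,Y_c,Y_e)=0$, so each contrast defines a placebo test.

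We seek a contrast whose placebo mean equals the primary bias. Call $h$ a *placebo bridge* if

$$
\mathbb E_0\{h(Z,Y_c,Y_e)\,b(W_c)b(W_e)\}=-\mathbb E_1\{Y_c\,b(W_c)b(W_e)\}
\tag{2}
$$

for every bounded $b$ with $\mathbb E_1b(W_c)=0$. This equation is linear in $h$ and involves only observed variables.

To see why it works, consider what a pair with latent values $(u,u')$ contributes to the primary bias and to the placebo contrast. After symmetrization, these contributions are

$$
\begin{aligned}
D_1(u,u')&=\tfrac12\{\mu(x,u')-\mu(x,u)\}\{q(u')-q(u)\},\\
D_h(u,u')&=\tfrac12\int \bar h_z(u,u')\{q_{z0}(u)q_{z1}(u')-q_{z1}(u)q_{z0}(u')\}\,\rho(dz).
\end{aligned}
$$

Here $\mu(x,u)=E\{Y^{(0)}\mid S=1,X=x,U=u\}$. The function $\bar h_z(u,u')$ is the mean of $h(z,Y,Y')$ for independent outcomes in placebo stratum $z$ with latent values $u$ and $u'$.

Because $b$ is centered, (2) says only that $D_1-D_h$ has the form $\gamma(u)+\gamma(u')$. However, two individuals with the same $U$ contribute nothing to either kernel. Setting $u=u'$ therefore forces $\gamma=0$.

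**Theorem 1.** *Under Assumptions 1–4, the following are equivalent for a contrast $h$.*

*(a) $h$ solves (2).*

*(b) $D_h=D_1$ almost everywhere with respect to $Q\otimes Q$.*

*(c) For every bounded $b$, centered or not,*

$$
\mathbb E_0\{h(Z,Y_c,Y_e)\,b(W_c)b(W_e)\}=\mathbb E_1[\{Y_e^{(0)}-Y_c\}\,b(W_c)b(W_e)].
\tag{3}
$$

*In particular, every solution of (2) gives*

$$
\theta(x)=\Delta_1(x)-\mathbb E_0h(Z,Y_c,Y_e).
\tag{4}
$$

Proofs are collected in Supplement §S2. If (2) is solvable for almost every $x$, then (1) identifies $\theta_0$. The solution need not be unique, and the law of $U$ need not be identified.

The formula of Ye et al. is a special case. Suppose $X$ is discrete, and take $\rho$ to be the point mass at $x$ and $h=y'-y$. Then (4) is their formula. Their sufficient conditions, $U\perp S\mid(A,X)$ and no additive $S$–$U$ interaction, imply (b). Conversely, if this $h$ solves (2), then additive equi-confounding holds at $x$. Under Assumptions 1–4, a proxy can thus confirm an assumption that is otherwise untestable.

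Equation (2) also settles when a passed placebo test supports the primary analysis. A *matching weight* is a symmetric function $G(w,w')$, given by a finite sum of products of bounded functions, such that $\mathbb E_1G(W_c,w)=1$ for every $w$. The crude comparison and stratification on $W$ are examples. Negative weights are allowed, so corrections for measurement error are included. Let $\mathcal K$ be a Hilbert space of contrasts whose norm dominates a multiple of the supremum norm.

**Corollary 1.** *Under Assumptions 1–4, equation (2) has a solution with $\|h\|_{\mathcal K}\le C$ if and only if every matching weight satisfies*

$$
\big|\mathbb E_1\{(Y_e-Y_c)G(W_c,W_e)\}-\theta(x)\big|
\le C\sup_{\|g\|_{\mathcal K}\le1}\mathbb E_0\{g(Z,Y_c,Y_e)G(W_c,W_e)\}.
\tag{5}
$$

The left side of (5) is an unobserved bias, but the best constant $C$ is determined by the observed law.

### 2.2 How rich must the placebo sample be?

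We first give two placebo designs that provide a bridge for *every* smooth primary sample. Let $U\in[0,1]^d$, with positive density $p_{sa}(u\mid x)$ given $(S,X,A)=(s,x,a)$. Let the strata of sample $s$ form a finite disjoint union $\mathcal X_s$ of cubes of a common dimension, where dimension zero gives a finite set. Take $\rho$ to be uniform. Let $\mathcal G$ be a separable reproducing kernel Hilbert space (RKHS) of functions of $Y$, with bounded measurable kernel.

**Proposition 1.** *Suppose Assumptions 1–4 hold and $p_{10}$, $p_{11}$ and $\mu$ are infinitely differentiable in $(x,u)$. Then (2) has a solution $h(x,z,\cdot,\cdot)$ for every $x$ in each of the following cases.*

*(a) One placebo stratum and a continuous outcome. Here $d=1$, the densities $p_{00}$ and $p_{01}$ are smooth, and $p_{01}/p_{00}$ has a nonvanishing derivative. For each integer $j$, some complex-valued $t_j$ satisfies $E\{t_j(Y)\mid S=0,U=u\}=e^{\mathrm i\pi ju}$, with $\|t_j\|_{\mathcal G}$ growing at most polynomially.*

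*(b) A binary outcome and any $d$. The placebo strata are $z=(i,z_0,z_1)\in\{1,\dots,d\}\times[-1,2]^d\times[-1,2]^d$, and*

$$
p_{0a}(u\mid z)\propto \ell(u-z_a),\qquad E(Y\mid S=0,X=z,U=u)=\alpha(z)+\beta(z)u_i .
$$

*Here $\beta$ is smooth and nowhere zero. The function $\ell$ is the Matérn density with Fourier transform $(1+|\xi|^2)^{-l}$, for an integer $l>d/2$.*

*The solution has any prescribed number of continuous derivatives in $(x,z)$, provided in (b) that $l$ is large enough.*

For an example of the outcome condition in (a), let $Y=m(U)V$. Take $V$ to be an independent uniform variable and $m:[0,1]\to(0,1)$ smooth with $m'\ne0$. Then $E\{g(Y)+Yg'(Y)\mid U\}=g\{m(U)\}$, and $\mathcal G$ can be any Sobolev space of positive integer order. In either design, the analyst does not need to know the form of the placebo model.

For a discrete confounder, the requirement can be counted exactly. Let $Y$ be binary, let $U$ have $k\ge3$ levels, and let $W$ have a finite number, at least $k$, of levels. Suppose there is one primary stratum and there are $m$ placebo strata. The parameters are the strictly positive tables $P(S,X,U)$, $P(A\mid S,X,U)$, $P(Y^{(0)}\mid S,X,U)$ and $P(W\mid U)$.

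**Theorem 2.**

*(a) If $m\ge k$, then for Lebesgue-almost every parameter, $\theta_0$ is identified among all models satisfying Assumptions 1–4, whatever their latent space.*

*(b) If $m<k$, there is a nonempty open set of parameters at which another $k$-class model satisfies these assumptions, has the same observed law and has a different $\theta_0$.*

*(c) If $m\ge k(k-1)/2$, then (2) is solvable for almost every parameter.*

Thus the stratified placebo test needs one degree of freedom per latent class. With $k(k-1)/2$ strata, identification becomes linear.

### 2.3 Estimation and inference

Corollary 1 suggests learning a matching weight that passes the placebo tests and applying it to the primary sample. The ideal weight matches exactly on $U$. For continuous $U$, it corresponds to a Dirac mass on $\{u=u'\}$ and is not a function. The usual doubly robust theory, which assumes that both bridge functions exist, therefore does not apply. We let the estimated weight diverge, and penalize separately the part that drives first-order sampling error.

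Keep the spaces $[0,1]^d$, $\mathcal X_s$ and $\mathcal G$ of Proposition 1. Integrals over $\mathcal X_s$ use the uniform probability measure, and $p(\cdot)$ denotes joint densities. Let $\mathcal H$ be a separable RKHS of functions of $W$ that contains the constant $1$ and has a bounded measurable kernel. Write $K_w\in\mathcal H$ and $K_y\in\mathcal G$ for the feature maps.

Fix integers $\kappa>d/2$ and $r>\dim(\mathcal X_1\times\mathcal X_0)/2$. For Hilbert-valued functions of $(x,z)\in\mathcal X_1\times\mathcal X_0$, let $\|\cdot\|_+$ be the Sobolev $H^r$ norm. Its dual is $\|f\|_-=\sup\{\iint\langle f,g\rangle:\|g\|_+\le1\}$. Operators carry the Hilbert–Schmidt norm, and $a\otimes b$ is the map $v\mapsto a\langle b,v\rangle$. With finitely many strata, $\|\cdot\|_+$ and $\|\cdot\|_-$ coincide.

**Assumption 5 (Regularity).** For some constant $C_0$:

(a) $p(s,a,x,u)\ge1/C_0$.

(b) The functions $p(s,a,x,u)$, $\mu(x,u)$ and $E(K_Y\mid S=0,X=z,U=u)$ have continuous derivatives up to order $4(r+\kappa)$, bounded by $C_0$.

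(c) For each $g\in H^\kappa([0,1]^d)$, some $b\in\mathcal H$ satisfies $E\{b(W)\mid U\}=g(U)$ and $\|b\|_{\mathcal H}\le C_0\|g\|_{H^\kappa}$.

Part (c) says that the proxy is at most mildly ill-posed. It covers additive errors whose characteristic function is bounded below by a negative power, but it does not require additivity. Assumption 5 implies Assumption 4.

Define the feature vector

$$
\chi(O)=\big(S(1-A),\ S(1-A)Y,\ SA,\ (1-S)(1-A)K_Y,\ (1-S)AK_Y\big)
$$

in $\mathcal E=\mathbb R^3\oplus\mathcal G\oplus\mathcal G$, and set

$$
F^{(s)}(x)=p(s,x)\,E\{K_W\otimes\chi(O)\mid S=s,X=x\},\qquad F(x,z)=F^{(1)}(x)+F^{(0)}(z).
$$

The operator $F:\mathcal E\to\mathcal H$ has five blocks $F_1,\dots,F_5$. We estimate it by the projection estimator $\hat F$ of Supplement §S1, which is a sample mean when $X$ is discrete.

A weight is now a self-adjoint operator $G(x)$ on $\mathcal H$, representing the function $\langle K_w,G(x)K_{w'}\rangle$. Write $\Gamma=F^*GF$, with blocks $\Gamma_{ij}=F_i^*GF_j$, and let $e_1=(1,0,0,0,0)$. Put

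$$
T(F,G)=\iint\Gamma_{23}\,dx\,dz,\qquad M(F,G)=\big(\Gamma e_1-F^*1,\ \Gamma_{45}-\Gamma_{54}\big).
$$

The quantity $T$ is the matched control outcome, and its target is $\psi=E\{SAY^{(0)}\}$. The first part of $M$ measures whether the weights average to one. The second measures asymmetry in the weighted law of the placebo pair $(Y_c,Y_e)$.

**Weighting estimator.** Let $\hat G$ minimize the strictly convex quadratic

$$
\|M(\hat F,G)\|_-^2+n^{-1}\|G\hat F\|_+^2+n^{-11/8}\|G\|_+^2 .
\tag{6}
$$

With $\mathbb P_n$ the sample average, define

$$
\hat\theta_{\rm w}=\frac{\mathbb P_n(SAY)-T(\hat F,\hat G)}{\mathbb P_n(SA)} .
$$

We truncate it to $[-1,1]$ and set it to zero if the denominator vanishes.

**Doubly robust estimator.** For a function $\zeta=(t,H)$ of $(x,z)$ with values in $\mathcal E\oplus(\mathcal G\otimes\mathcal G)$, let

$$
\Psi(F,G,\zeta)=T(F,G)-\iint\langle\zeta,M(F,G)\rangle
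=\iint\{\langle J_\zeta,F^*GF\rangle+\langle t,F^*1\rangle\}.
$$

Here $J_\zeta$ is the self-adjoint operator satisfying

$$
\langle J_\zeta,\Gamma\rangle=\Gamma_{23}-\langle t,\Gamma e_1\rangle-\langle H,\Gamma_{45}-\Gamma_{54}\rangle
$$

for all self-adjoint $\Gamma$. It is affine in $\zeta$.

A placebo bridge yields a $\zeta$ for which $\Psi(F,G,\zeta)=\psi$ for all $G$ (Lemma S2). In particular, $\int FJ_\zeta F^*dz=0$. We therefore let $\hat\zeta=(\hat t,\hat H)$ minimize

$$
\Big\|\int\hat FJ_\zeta\hat F^*\,dz\Big\|_{L^2(\mathcal X_1)}^2+n^{-1/4}\|\zeta\|_+^2 .
\tag{7}
$$

Let $V=2\hat G\hat FJ_{\hat\zeta}+1\otimes\hat t$, the gradient of $\Psi$ in its first argument. Write $V^{(1)}=\int V\,dz$ and $V^{(0)}=\int V\,dx$, and define

$$
\hat\varphi(O)=\Psi(\hat F,\hat G,\hat\zeta)+\langle V^{(S)}(X),K_W\otimes\chi(O)\rangle-\iint\langle V,\hat F\rangle .
$$

We split the data, so that $\mathbb P_n'$ averages over $n$ further observations not used in the fit. Set

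$$
\hat\theta_{\rm dr}=\frac{\mathbb P_n'(SAY-\hat\varphi)}{\mathbb P_n'(SA)},\qquad
\hat\sigma^2=\frac{\mathbb P_n'[\{SA(Y-\hat\theta_{\rm dr})-\hat\varphi\}^2]}{\{\mathbb P_n'(SA)\}^2}.
$$

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold. Suppose also that (2) has, for almost every $x$, a solution $h(x,z,\cdot,\cdot)\in\mathcal G\otimes\mathcal G$, with $\|h\|_+<\infty$.*

*(a) For every $\alpha\in(0,1)$ and every $n$,*

$$
P\big\{|\hat\theta_{\rm w}-\theta_0|\le C_\alpha(1+\|h\|_+)\,n^{-1/2}\big\}\ge1-\alpha .
$$

*The constant $C_\alpha$ depends only on $\alpha$, $C_0$, $d$, $\kappa$, $r$ and the spaces $\mathcal X_0,\mathcal X_1,\mathcal G,\mathcal H$.*

*(b) If $E\{SA\operatorname{var}(Y\mid S,A,X,W)\}>0$, then*

$$
\sqrt n\,(\hat\theta_{\rm dr}-\theta_0)/\hat\sigma\ \xrightarrow{d}\ N(0,1).
$$

Theorem 3 assumes no eigengap, no uniqueness of the bridge and no convergence rate for a nuisance estimator. Neither estimator uses $d$, $\kappa$ or $C_0$, so the dimension of the confounder need not be known.

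The results have limits. We do not claim semiparametric efficiency, and we have not minimized the smoothness required. Additive Gaussian proxy errors are covered by Theorem 1 but excluded by Assumption 5(c). The proxy and completeness assumptions must be defended on subject-matter grounds.

## 3 Illustration: a binary confounder

Let $U$, $W$ and $Y$ be binary, with one stratum in each sample. Every contrast then has the form $c(y'-y)$. Write $E_{sa}$ for expectation given $(S,A)=(s,a)$, and put $b=W-E_{10}W$ and $\Delta_0=E_{01}Y-E_{00}Y$. When the denominator below is nonzero, (2) and (4) give

$$
\theta_0=\Delta_1-c\,\Delta_0,\qquad
c=\frac{E_{10}(Yb)\,E_{11}(b)}{E_{00}(Yb)\,E_{01}(b)-E_{01}(Yb)\,E_{00}(b)}.
$$

Additive equi-confounding amounts to setting $c=1$.

Suppose $P(W=1\mid U)=0.2+0.6U$ and $\theta_0=-0.05$, with the remaining parameters as follows.

| Sample | $P(U=1\mid A=0)$ | $P(U=1\mid A=1)$ | $E\{Y^{(0)}\mid U\}$ |
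|---|---|---|---|
| Placebo | 0.1 | 0.3 | $0.1+0.1U$ |
| Primary | 0.5 | 0.8 | $0.2+0.4U$ |

Then $\Delta_1=0.07$ and $\Delta_0=0.02$. Subtracting the placebo association gives $0.05$, which has the wrong sign. The observed moments give

$$
c=\frac{(0.06)(0.18)}{(-0.021)(-0.12)-(-0.003)(-0.24)}=6,
$$

and $\Delta_1-6\Delta_0=-0.05$ is the true effect.

---

# Supplement

Section S1 collects facts about Sobolev spaces and defines $\hat F$. Section S2 contains the proofs. Unspecified constants $C$ depend only on the quantities listed in Theorem 3(a), other than $\alpha$.

## S1 Additional detail

### S1.1 Products and projections

Since $r$ exceeds half the dimension, $H^r$ embeds in the bounded functions and is an algebra (Adams and Fournier, 2003, Chapter 4). The same Leibniz-rule argument applies to a bounded bilinear map $\beta$ between Hilbert spaces, and gives

$$
\|\beta(f,g)\|_+\le C\|f\|_+\|g\|_+,\qquad \|\beta(f,g)\|_-\le C\|f\|_+\|g\|_- .
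\tag{S1}
$$

The second inequality follows from the first by duality.

Consider a finite union of cubes and an integer $j$ exceeding half its dimension. The embedding $H^{4j}\subset L^2$ is compact and dense. Hence some orthonormal basis $(\phi_i)$ of $L^2$ is also an orthogonal basis of $H^{4j}$. For $L\ge1$, let $\Pi_L$ project onto those $\phi_i$ with $\|\phi_i\|_{H^{4j}}\le L$. Then $\Pi_L$ is a contraction on $H^{4j}$, and

$$
\|g-\Pi_Lg\|_{2}\le L^{-1}\|g\|_{H^{4j}},\qquad
\|\Pi_Lg\|_{H^j}\le CL^{1/4}\|g\|_2,\qquad
\operatorname{rank}\Pi_L\le CL^{1/2}.
\tag{S2}
$$

The first bound is immediate. The second follows from the interpolation inequality $\|g\|_{H^j}\le C\|g\|_2^{3/4}\|g\|_{H^{4j}}^{1/4}$ (Adams and Fournier, 2003, Chapter 5).

For the third, Sobolev embedding gives $\|g\|_\infty\le CL^{1/4}\|g\|_2$ on the range of $\Pi_L$. The retained basis functions thus satisfy $\sum_i\phi_i^2\le CL^{1/2}$ pointwise, and we integrate. The norm inequalities extend to Hilbert-valued functions by summing over coordinates.

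### S1.2 The estimator of $F$

Apply this construction on $\mathcal X_s$ with $j=r$ and $L=n^{1/2}$. Let $\pi_s(x,x')$ be the kernel of $\Pi_L$, and define

$$
\hat F^{(s)}(x)=\frac1n\sum_{i:S_i=s}\pi_s(x,X_i)\,K_{W_i}\otimes\chi(O_i),\qquad
\hat F(x,z)=\hat F^{(1)}(x)+\hat F^{(0)}(z).
$$

**Lemma S1.** *Under Assumptions 1–3 and 5, the error $\xi=\hat F-F$ satisfies $E\|\xi\|_-^2\le Cn^{-1}$ and $E\|\xi\|_+^2\le Cn^{-1/2}$.*

*Proof.* It suffices to treat each $F^{(s)}$ in $H^r(\mathcal X_s)$ and its dual. Put

$$
f^{(s)}(x,u)=p(s,x,u)E\{\chi(O)\mid S=s,X=x,U=u\}.
$$

Since $\chi(O)$ is a function of $(S,A,Y^{(0)})$, Assumption 3 gives

$$
F^{(s)}(x)=\int E(K_W\mid U=u)\otimes f^{(s)}(x,u)\,du.
\tag{S3}
$$

Thus $\|F^{(s)}\|_{H^{4r}}\le C$. The bias $F^{(s)}-\Pi_LF^{(s)}$ has $L^2$ norm, and hence dual norm, at most $Cn^{-1/2}$. By interpolation, its $H^r$ norm is at most $Cn^{-3/8}$.

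Let $\eta=\hat F^{(s)}-\Pi_LF^{(s)}$. The features and the density of $X$ are bounded, so $E\|\int g\eta\|^2\le C\|g\|_2^2/n$ for each scalar function $g$.

Sum this over an orthonormal basis $(g_i)$ of $H^r$. Sobolev embedding gives $\sum_i\|g_i\|_2^2\le C$, so the expected squared dual norm of $\eta$ is at most $C/n$. Summing instead over the retained $\phi_i$ and using (S2) gives $E\|\eta\|_{H^r}^2\le CL^{1/2}L^{1/2}/n=Cn^{-1/2}$. ∎

## S2 Technical proofs

### S2.1 Proof of Theorem 1

Write $\bar b(u)=E\{b(W)\mid U=u\}$. Double integrals in this proof are with respect to $Q\otimes Q$.

By Assumptions 2 and 3, the right side of (3) is

$$
\iint\{\mu(x,u')-\mu(x,u)\}\,q(u')\,\bar b(u)\bar b(u')=\iint D_1(u,u')\,\bar b(u)\bar b(u').
$$

By Assumptions 1 and 2, the law of $Y$ given $U$ is the same in both arms of a placebo stratum. Hence $\bar h_z$ is antisymmetric, and the left side of (3) is

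$$
\int\!\!\iint\bar h_z(u,u')\,q_{z0}(u)q_{z1}(u')\,\bar b(u)\bar b(u')\,\rho(dz)=\iint D_h(u,u')\,\bar b(u)\bar b(u').
$$

Thus (b) implies (c). If $\mathbb E_1b(W_c)=0$, the term containing $Y_e^{(0)}$ vanishes by independence of the pair, so (c) implies (a). Taking $b=1$ in (c) gives (4). It remains to show that (a) implies (b).

*Step 1: the discrepancy is additive.* The function $D=D_1-D_h$ is symmetric and integrable. By (a) and polarization, $\iint D\,\bar b_1(u)\bar b_2(u')=0$ whenever $\int\bar b_1dQ=\int\bar b_2dQ=0$. Define

$$
\gamma(u)=\int D(u,u')\,Q(du')-\tfrac12\iint D,\qquad D^\circ(u,u')=D(u,u')-\gamma(u)-\gamma(u').
$$

Both marginal integrals of $D^\circ$ vanish. Consequently $\iint D^\circ\,\bar b_1(u)\bar b_2(u')=0$ for all bounded $b_1$ and $b_2$.

Fix $b_2$. Assumption 4(b) gives $\int D^\circ(u,u')\bar b_2(u')\,Q(du')=0$ for almost every $u$. Let $b_2$ range over the indicators of a countable generating algebra, and apply Assumption 4(b) to $D^\circ(u,\cdot)$. We obtain

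$$
D(u,u')=\gamma(u)+\gamma(u')\quad\text{almost everywhere.}
$$

*Step 2: the additive part vanishes.* The diagonal may be a null set, so we cannot simply put $u=u'$. Consider the measurable map

$$
v(u)=\big(\gamma(u),\ q(u),\ q_{\cdot0}(u),\ q_{\cdot1}(u)\big)
$$

into the separable space $\mathbb R^2\times L^2(\rho)^2$. It is defined almost everywhere by Assumption 4(a). By Step 1, almost every pair satisfies

$$
|\gamma(u)+\gamma(u')|\le|q(u')-q(u)|+\|h\|_\infty\int|q_{z0}(u)q_{z1}(u')-q_{z1}(u)q_{z0}(u')|\,\rho(dz).
$$

Both sides are continuous functions of $(v(u),v(u'))$. The inequality therefore holds throughout $\Sigma\times\Sigma$, where $\Sigma$ is the support of the law of $v(U)$ under $Q$.

On the diagonal of $\Sigma\times\Sigma$ the right side is zero. Every point of $\Sigma$ thus has first coordinate zero. Since $v(U)\in\Sigma$ almost surely, $\gamma=0$, and so $D=0$ almost everywhere. ∎

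### S2.2 Proof of Corollary 1

Let $B(G)=\mathbb E_1[\{Y_e^{(0)}-Y_c\}G(W_c,W_e)]$. Let $k_G\in\mathcal K$ represent the bounded functional $g\mapsto\mathbb E_0(gG)$. Both are linear in $G$.

A matching weight satisfies $\mathbb E_1[\{Y_e-Y_e^{(0)}\}G]=\theta(x)$. Hence (5) reads $|B(G)|\le C\|k_G\|_{\mathcal K}$. If $h$ solves (2), then (3) and polarization give $B(G)=\langle h,k_G\rangle$, which proves (5).

Conversely, assume (5). Let $G_0$ be a linear combination of products $b(w)b(w')$ with centered $b$. For $c\ne0$, the function $(c+G_0)/c$ is a matching weight. Letting $c\to0$ gives $|B(G_0)|\le C\|k_{G_0}\|_{\mathcal K}$.

Thus $k_{G_0}\mapsto B(G_0)$ is a well-defined linear functional of norm at most $C$. By the Riesz theorem, it is represented by some $h$ with $\|h\|_{\mathcal K}\le C$. This $h$ solves (2). ∎

### S2.3 Proof of Proposition 1

Let

$$
\Omega_s(x;u,u')=p_{s0}(u\mid x)p_{s1}(u'\mid x)-p_{s1}(u\mid x)p_{s0}(u'\mid x).
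$$

By Theorem 1(b), we must solve

$$
\{\mu(x,u')-\mu(x,u)\}\,\Omega_1(x;u,u')=\int\bar h_z(u,u')\,\Omega_0(z;u,u')\,\rho(dz).
\tag{S4}
$$

The left side equals $\sum_{i=1}^d(u_i'-u_i)\,g_i(x;u,u')$, where

$$
g_i=\Omega_1\int_0^1\partial_{u_i}\mu\{x,(1-\tau)u+\tau u'\}\,d\tau .
$$

Each $g_i$ is smooth and antisymmetric in $(u,u')$.

(a) The derivative condition gives $\Omega_0=(u'-u)\,\omega(u,u')$, with $\omega$ smooth, symmetric and nowhere zero. We therefore need $\bar h=g_1/\omega$.

Extend $g_1/\omega$ to a smooth function with period 2 in $u$ and $u'$, and expand it as $\sum_{j,j'}a_{jj'}(x)e^{\mathrm i\pi(ju+j'u')}$. The coefficients and their derivatives in $x$ decay faster than any power. Hence $\sum_{j,j'}a_{jj'}(x)\,t_j\otimes t_{j'}$ converges in the complexification of $\mathcal G\otimes\mathcal G$, together with all its derivatives in $x$. Its antisymmetrized real part is the required contrast.

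(b) Extend each $g_i$ to a smooth antisymmetric function with compact support in $(-1,2)^{2d}$. Set

$$
a_i(x;z_0,z_1)=(1-\nabla_{z_0}^2)^l(1-\nabla_{z_1}^2)^l\,g_i(x;z_0,z_1).
$$

Convolution with $\ell$ inverts $(1-\nabla^2)^l$. Thus, with Lebesgue integrals,

$$
\iint a_i\,\{\ell(u-z_0)\ell(u'-z_1)-\ell(u-z_1)\ell(u'-z_0)\}\,dz_0\,dz_1=2g_i(x;u,u').
$$

Let $N(z_a)=\int_{[0,1]^d}\ell(u-z_a)\,du$, and take

$$
h(x,z,y,y')=\frac{d\,3^{2d}}{2}\,\frac{a_i(x;z_0,z_1)N(z_0)N(z_1)}{\beta(z)}\,(y'-y).
$$

The conditional mean of $y'-y$ is $\beta(z)(u_i'-u_i)$, and $\rho$ has density $(d\,3^{2d})^{-1}$. Hence (S4) holds. Finally, $\ell$ and $N$ have any prescribed number of derivatives when $l$ is large. ∎

### S2.4 Proof of Theorem 2

In placebo stratum $z$, write $n_z(u)=P(S=0,X=z,U=u)$. Let $\pi_z(u)$ and $\mu_z(u)$ be the probabilities of $A=1$ and $Y=1$ in class $u$.

Each class has a $2\times2$ table for $(A,Y)$ of rank one. By the Cauchy–Binet formula, the combination of these tables with coefficients $t\in\mathbb R^k$ has determinant

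$$
R_z(t)=\sum_{u<u'}t_ut_{u'}\,n_z(u)n_z(u')\{\pi_z(u')-\pi_z(u)\}\{\mu_z(u')-\mu_z(u)\}.
\tag{S5}
$$

By a *cell* we mean an event $\{S=0,X=z,A=a,Y=y\}$, $\{S=1,A=0,Y=y\}$ or $\{S=1,A=1\}$. For a cell $c$, put $f_c(u)=P(c,U=u)$. Let $f_0(u)$, $f_{01}(u)$ and $f_1(u)$ be the corresponding probabilities for primary controls, primary controls with $Y=1$, and the primary exposed. Then

$$
\psi=E\{SAY^{(0)}\}=\sum_uf_1(u)f_{01}(u)/f_0(u),
$$

and identifying $\theta_0$ is equivalent to identifying $\psi$. Let $\Lambda$ be the matrix whose row $\Lambda_u$ is the law of $W$ given $U=u$.

(a) Treat $(n_z,\pi_z,\mu_z)_{z\le m}$ as $3km$ free parameters, which is harmless because $R_z$ is homogeneous in $n_z$. Consider unit vectors $t$ with at least two nonzero coordinates. For each such $t$, $R_z(t)$ is a nonzero polynomial in the parameters of stratum $z$. The equations $R_z(t)=0$ for all $z$ therefore cut out a set of dimension at most $3km-m$.

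As $t$ varies, the union of these sets is semialgebraic, with dimension at most $3km-m+k-1<3km$. So, for almost every parameter, each common zero of the $R_z$ has at most one nonzero coordinate. For almost every parameter, the vectors $n_z$ also span $\mathbb R^k$, and $\Lambda$ has rank $k$.

Take any competing model with the same observed law. Denote its latent value by $v$, its primary control law by $Q'$ and its proxy kernel by $\Lambda'_v$. Its cells have densities $f_c'\in L^1(Q')$, and

$$
\int f_c'(v)\Lambda_v'\,Q'(dv)=\sum_uf_c(u)\Lambda_u.
$$

The vectors $f_c$ span $\mathbb R^k$. Hence $\Lambda_u=\int t_u(v)\Lambda_v'\,Q'(dv)$ for some $t_u\in L^1(Q')$, and comparing total masses gives $\int t_u\,dQ'=1$. By completeness of the competing model, $f_c'=\sum_uf_c(u)t_u$ for every cell.

The competing model has $A\perp Y$ given $v$ in each placebo stratum. So $R_z\{t(v)\}=0$ for all $z$ and almost every $v$. Since $f_0'>0$, exactly one coordinate of $t(v)$ is nonzero. Therefore

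$$
\psi'=\int\frac{f_1'f_{01}'}{f_0'}\,dQ'=\sum_u\frac{f_1(u)f_{01}(u)}{f_0(u)}\int t_u\,dQ'=\psi .
$$

(b) Label the placebo strata $z=2,\dots,m+1$, where $m+1\le k$. Let $t^\circ=(1,\frac12,\dots,\frac12)$, and let $\delta_u$ be the coordinate vectors. For each $z$, choose $j\notin\{1,z\}$ and set

$$
n_z(u)\propto1/t_u^\circ,\qquad \pi_z=\tfrac12+\tfrac18(\delta_z-\delta_1),\qquad \mu_z=\tfrac12+\tfrac18(\delta_z+\delta_1-2\delta_j).
$$

With $\tilde\pi=\pi_z-\frac12$ and $\tilde\mu=\mu_z-\frac12$, formula (S5) becomes

$$
R_z(t)=\Big(\sum_u tn_z\Big)\Big(\sum_u tn_z\tilde\pi\tilde\mu\Big)-\Big(\sum_u tn_z\tilde\pi\Big)\Big(\sum_u tn_z\tilde\mu\Big).
$$

We have $\tilde\pi\tilde\mu=(\delta_z-\delta_1)/64$, and the last three sums vanish at $t^\circ$. Thus $R_z(t^\circ)=0$, and the Jacobian of $(R_z)_z$ in $(t_2,\dots,t_{m+1})$ is diagonal and invertible. By the implicit function theorem, all nearby placebo parameters have a common zero $t$ near $t^\circ$, with $t_1=1$ and $0<t_u<1$ for $u\ge2$.

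Let $N$ be the matrix with first column $t$, entries $N_{uu}=1-t_u$ for $u\ge2$, and zeros elsewhere. It is invertible and stochastic. Define a new model by

$$
f_c'(v)=\sum_uf_c(u)N_{uv},\qquad \Lambda'=N^{-1}\Lambda .
$$

Suppose the rows of $\Lambda$ are linearly independent and close to the uniform vector, which is a nonempty open condition. Then $\Lambda'$ is strictly positive, stochastic and of rank $k$.

Every new class has $A\perp Y$ in each placebo stratum. For class 1 this is $R_z(t)=0$, and the other classes are rescaled old ones. In the primary sample, give $Y^{(0)}$ success probability $f_{01}'/f_0'$ in both arms. Draw $Y^{(1)}$ from the observed law of $Y$ given $W$ and $S=A=1$. The new model satisfies Assumptions 1–4 and has the same observed law.

However,

$$
\psi-\psi'=\frac{\sum_{u<u'}t_ut_{u'}\{f_0(u)f_1(u')-f_1(u)f_0(u')\}\{\mu(u')-\mu(u)\}}{\sum_ut_uf_0(u)} .
$$

This is positive on the open set where $f_1/f_0$ and the primary regression $\mu$ are strictly increasing.

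(c) The $k(k-1)/2$ coefficients in (S5) are linearly independent polynomials in the parameters, since they involve distinct monomials $n_z(u)n_z(u')$. The coefficient vectors of $k(k-1)/2$ strata therefore span $\mathbb R^{k(k-1)/2}$ for almost every parameter.

For the contrast $1\{Z=z\}(y'-y)$, the entries $Q(u)Q(u')D_h(u,u')$ with $u<u'$ form a positive multiple of the coefficient vector of $R_z$. Since $D_1$ is symmetric with zero diagonal, some linear combination of these contrasts satisfies $D_h=D_1$. ∎

### S2.5 Proof of Theorem 3

We first express the bias of any weight in terms of its observable defects. We then show that weights with small defects exist.

**Lemma S2.** *There is a $\zeta_0$ with $\|\zeta_0\|_+\le C(1+\|h\|_+)$ such that every weight with $\|G\|_+<\infty$ satisfies*

$$
T(F,G)-\psi=\iint\langle\zeta_0,M(F,G)\rangle .
\tag{S6}
$$

*Proof.* Write $p(s,a,x)$ for the density of $(S,A,X)$, and define

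$$
\nu(x)=p(1,1,x)\,E\{Y^{(0)}K_W\mid S=A=1,X=x\},\qquad
H=\frac{p(1,0,x)\,p(1,1,x)}{p(0,0,z)\,p(0,1,z)}\,h .
$$

Then $\psi=\int\langle\nu,1\rangle dx$, $H^*=-H$ and $\|H\|_+\le C\|h\|_+$. For $b\in\mathcal H$, equation (3) becomes

$$
\langle F_1,b\rangle\langle\nu,b\rangle-\langle F_2,b\rangle\langle F_3,b\rangle=\int\langle H,F_4^*b\otimes F_5^*b\rangle\,dz .
\tag{S7}
$$

Polarizing (S7) at the pair $(1,b)$ gives $\nu(x)=\int F(x,z)\,t(x,z)\,dz$, where

$$
t=\frac1{p(1,0,x)}\big(-\langle\nu,1\rangle,\ \langle F_3,1\rangle,\ \langle F_2,1\rangle,\ HF_5^*1,\ H^*F_4^*1\big).
$$

Since $\langle\nu,1\rangle=\int p(1,1,x,u)\mu(x,u)\,du$, Assumption 5 and (S1) give $\|t\|_+\le C(1+\|h\|_+)$.

Linear combinations of the operators $b\otimes b$ are dense among self-adjoint Hilbert–Schmidt operators. So (S7) also gives

$$
\Gamma_{23}-\langle\nu,1\rangle=\langle GF_1-1,\nu\rangle-\tfrac12\int\langle H,\Gamma_{45}-\Gamma_{54}\rangle\,dz .
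$$

The first term on the right equals $\int\langle t,\Gamma e_1-F^*1\rangle dz$. Integrating over $x$ proves (S6) with $\zeta_0=(t,-H/2)$. ∎

**Lemma S3.** *For every $L\ge1$ there is a weight $G_L$ with*

$$
\|M(F,G_L)\|_-\le CL^{-2},\qquad \|G_LF\|_+\le C,\qquad \|G_L\|_+\le CL^{3/4}.
$$

*Proof.* Choosing the solution of minimum norm in Assumption 5(c) defines a bounded linear map $R:H^\kappa\to\mathcal H$. Let $\Pi=\Pi_L$ be the projection of §S1.1 on $[0,1]^d$ with $j=\kappa$.

Put $f(x,z,u)=f^{(1)}(x,u)+f^{(0)}(z,u)$. Its first coordinate is $f_1=p(1,0,x,u)$. By (S3), $F^*Rg=\int gf\,du$ for $g\in H^\kappa$. Define

$$
G_L(x)=\sum_{i,i'}(R\phi_i)\otimes(R\phi_{i'})\int\frac{\phi_i(u)\phi_{i'}(u)}{f_1(x,u)}\,du ,
$$

summing over the retained basis functions. Then

$$
F^*G_LF=\int\frac{\Pi f\otimes\Pi f}{f_1}\,du .
$$

Compare this with $\Gamma^\infty=\int (f\otimes f)/f_1\,du$. We have $\Gamma^\infty e_1=\int f\,du=F^*1$. By Assumptions 1 and 2, the blocks $f_4$ and $f_5$ are multiples of the same element of $\mathcal G$, so $\Gamma^\infty_{45}=\Gamma^\infty_{54}$. Thus $\Gamma^\infty$ has no defect.

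Put $g=(I-\Pi)f$ and $g'=(I-\Pi)(f/f_1)$. By orthogonality,

$$
F^*G_LF-\Gamma^\infty=\int\Big(\frac{g\otimes g}{f_1}-g\otimes g'-g'\otimes g\Big)du .
$$

By (S2), its norm is at most $CL^{-2}$ uniformly in $(x,z)$. This proves the first bound.

Next, $G_LF=(R\otimes I)\,\Pi\{(\Pi f)/f_1\}$. The projection contracts $H^{4\kappa}$, and multiplication by $1/f_1$ is bounded on that space. The same holds after taking up to $r$ derivatives in $(x,z)$. This proves the second bound.

Finally, $G_L(x)$ is multiplication by $1/f_1(x,\cdot)$, composed with $R\Pi:L^2\to\mathcal H$ on the left and its adjoint on the right. By (S2), $R\Pi$ has operator norm at most $CL^{1/4}$ and rank at most $CL^{1/2}$. So $G_L(x)$ and its first $r$ derivatives have Hilbert–Schmidt norm at most $CL^{1/2}L^{1/4}$. ∎

**Proof of part (a).** For any weight $G$,

$$
\hat F^*G\hat F-F^*GF=\xi^*G\hat F+(G\hat F)^*\xi-\xi^*G\xi .
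$$

By (S1), it follows that

$$
\|M(\hat F,G)-M(F,G)\|_-+|T(\hat F,G)-T(F,G)|
\le C\|\xi\|_-\big(1+\|G\hat F\|_++\|G\|_+\|\xi\|_+\big).
\tag{S8}
$$

This bound is deterministic, so it applies to weights chosen from the data.

By Lemma S1 and Markov's inequality, with probability at least $1-\alpha/2$,

$$
\|\xi\|_-\le C_\alpha n^{-1/2},\qquad \|\xi\|_+\le C_\alpha n^{-1/4}.
$$

Work on this event and take $L=n^{1/4}$. Lemma S3 gives $\|G_L\|_+\le Cn^{3/16}$, and hence $\|G_L\hat F\|_+\le C_\alpha$. By (S8), $\|M(\hat F,G_L)\|_-\le C_\alpha n^{-1/2}$.

The objective (6) is therefore at most $C_\alpha/n$ at $G_L$, and so also at $\hat G$. Together with (S8), this yields

$$
\|\hat G\hat F\|_+\le C_\alpha,\qquad \|\hat G\|_+\le C_\alpha n^{3/16},\qquad \|M(F,\hat G)\|_-\le C_\alpha n^{-1/2}.
\tag{S9}
$$

By (S6), (S8) and (S9),

$$
|T(\hat F,\hat G)-\psi|\le C_\alpha(1+\|h\|_+)\,n^{-1/2}.
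$$

With probability at least $1-\alpha/2$, both $\mathbb P_n(SAY)$ and $\mathbb P_n(SA)$ are within $C_\alpha n^{-1/2}$ of their means. Since $\theta_0=\{E(SAY)-\psi\}/E(SA)$ and $E(SA)\ge1/C_0$, the claim follows once $n$ exceeds a constant. For smaller $n$ it follows from truncation, after enlarging $C_\alpha$. ∎

**Proof of part (b).**

*Step 1: convergence of $\hat\zeta$.* Write $\int FJ_\zeta F^*dz=\mathcal A\zeta-y_0$, where $\mathcal A$ is bounded and linear from $H^r$ to $L^2(\mathcal X_1)$. This expression vanishes exactly when $\Psi(F,G,\zeta)$ does not depend on $G$. By Lemma S2, $\zeta_0$ is a solution. Let $\zeta^\dagger$ be the solution of minimum norm.

The quantity

$$
\Psi(F,G,\zeta^\dagger)=\psi+\iint\langle\zeta_0-\zeta^\dagger,M(F,G)\rangle
$$

is constant in $G$. Taking $G=G_L$ and $L\to\infty$ shows that

$$
\Psi(F,G,\zeta^\dagger)=\psi\quad\text{for every }G.
\tag{S10}
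$$

By Lemma S1, replacing $F$ by $\hat F$ changes $\mathcal A\zeta-y_0$ by at most $O_P(n^{-1/4})(1+\|\zeta\|_+)$, uniformly in $\zeta$. Comparing (7) at $\hat\zeta$ and $\zeta^\dagger$ gives

$$
\|\hat\zeta\|_+^2\le\|\zeta^\dagger\|_+^2+o_P(1),\qquad \|\mathcal A(\hat\zeta-\zeta^\dagger)\|=o_P(1).
$$

Since $\zeta^\dagger$ lies in the closure of the range of $\mathcal A^*$, these imply $\langle\hat\zeta-\zeta^\dagger,\zeta^\dagger\rangle_+=o_P(1)$. Therefore

$$
\|\hat\zeta-\zeta^\dagger\|_+^2=\|\hat\zeta\|_+^2-\|\zeta^\dagger\|_+^2-2\langle\hat\zeta-\zeta^\dagger,\zeta^\dagger\rangle_+=o_P(1).
$$

*Step 2: the bias.* Let $P\hat\varphi$ be the mean of $\hat\varphi$ given the fitting sample. The function $\Psi$ is quadratic in $F$, so

$$
P\hat\varphi=\Psi(\hat F,\hat G,\hat\zeta)-\iint\langle V,\xi\rangle
=\Psi(F,\hat G,\hat\zeta)-\iint\langle J_{\hat\zeta},\xi^*\hat G\xi\rangle .
$$

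By (S1), (S9) and Lemma S1, the last term is $O_P(n^{3/16-1/4-1/2})=o_P(n^{-1/2})$. By (S9), (S10) and Step 1,

$$
|\Psi(F,\hat G,\hat\zeta)-\psi|\le\|\hat\zeta-\zeta^\dagger\|_+\,\|M(F,\hat G)\|_-=o_P(n^{-1/2}).
$$

Thus $P\hat\varphi=\psi+o_P(n^{-1/2})$.

*Step 3: normality.* Put $\Xi=SA(Y-\theta_0)-\hat\varphi(O)$, so that

$$
\hat\theta_{\rm dr}-\theta_0=\mathbb P_n'\Xi\,/\,\mathbb P_n'(SA).
$$

Given the fitting sample, the summands are independent and identically distributed. Their mean is $\psi-P\hat\varphi=o_P(n^{-1/2})$.

By (S9) and Step 1, $\|V\|_+=O_P(1)$, and hence $\|\Xi\|_\infty=O_P(1)$. On $\{S=A=1\}$, the function $\hat\varphi$ depends only on $(X,W)$. The conditional variance of $\Xi$ is therefore at least $E\{SA\operatorname{var}(Y\mid S,A,X,W)\}>0$.

The Berry–Esseen inequality, applied conditionally, shows that $\sqrt n\,\mathbb P_n'\Xi$ divided by the conditional standard deviation of $\Xi$ converges to $N(0,1)$. By Chebyshev's inequality and consistency of $\hat\theta_{\rm dr}$, the ratio of $\hat\sigma\,\mathbb P_n'(SA)$ to that standard deviation tends to one in probability. Slutsky's lemma completes the proof. ∎
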